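# The Price of Hard Feature Sharing in Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiclass linear predictor can share a feature *softly*, giving every class its own real weight, as in ShareBoost. It can also share it in a *hard* way, giving one weight to a subset of the classes in each round, as in JointBoost. We determine how many hard rounds are needed to match a soft predictor with $k$ classes and $s$ binary features. When $\log k=o(s)$ the answer is $(1-o(1))(k-1)s$, the cost of not sharing at all. Allowing error $\epsilon$ saves only an $O(\epsilon)$ fraction of the rounds, and for $s=\Theta(\log k)$ the gap between the two forms of sharing is exponential. The cause is the size of the weights. We show that $k$-class predictors on the cube require integer weights of size $s^{(1/2+o(1))(k-1)s}$ in the worst case, and that this size suffices, which extends Håstad's theorem on threshold gates. Finally, we show that ShareBoost itself may select exponentially many features in $k$ on data that $O(\log k)$ binary features classify perfectly.

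## 1 Introduction

When a predictor has to distinguish many classes, it is natural to let each feature serve several of them. Two ways of doing so are in common use. In *hard* sharing, a boosting round picks a feature, a subset of the classes and a single weight. This is the approach of JointBoost [14]. In *soft* sharing, a round picks a feature and an arbitrary vector of class weights. This is the approach of ShareBoost, due to Shalev-Shwartz, Wexler and Shashua [13].

The authors of [13] observe that soft sharing is at least as expressive as hard sharing, and possibly more so. In this paper we ask how much more. Suppose that a soft predictor with $s$ binary features classifies $k$ classes perfectly. Entering its weights one at a time takes $(k-1)s$ hard rounds and shares nothing.

There is reason to expect that far fewer rounds suffice. Only the predictions have to be reproduced, and one round can enter a binary digit of the weights of all the classes at once. The boundary between any two classes is a threshold function, for which $O(s\log s)$ digits per weight are enough [11]. If the same were true of the whole predictor, then $O(s^2\log s)$ rounds would suffice for every $k$.

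We prove that entering the weights one at a time is nevertheless asymptotically optimal. We then find the true number of digits, which is $(\frac12+o(1))(k-1)s\log s$. This also matters for ShareBoost, whose sparsity guarantee depends on the norm of the competing predictor. We show that the resulting exponential dependence on $k$ is a property of the algorithm, and not only of its analysis.

### 1.1 Formal problem statement

The classes are $\mathcal Y=\{0,1,\dots,K\}$, where $k=K+1\ge2$. We write $\log$ for the base 2 logarithm. A predictor is a pair $(W,b)\in\mathbb R^{k\times s}\times\mathbb R^k$. It gives $x\in\{\pm1\}^s$ the scores $f_y(x)=(Wx)_y+b_y$.

The predictor is *correct* on $(x,y)$ if $f_y(x)>f_c(x)$ for all $c\ne y$. It has *margin one* there if all these differences are at least 1. Ties thus count as errors. A fixed priority rule for ties can be simulated by perturbing $b$. A data set or distribution is *separable* if some predictor is correct on all of it.

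A *hard predictor with $T$ rounds* has an arbitrary bias $b$ and a matrix

$$W=\sum_{t=1}^T\alpha_t\,\mathbf 1_{C_t}e_{j_t}^\top,\qquad \alpha_t\in\mathbb R,\quad C_t\subseteq\mathcal Y. \tag{1}$$

A feature may be used in many rounds. Equivalently, $T$ counts the non-zero columns when the pool contains unlimited copies of each feature. A decision stump on a binary feature is an affine function of that feature, so (1) covers every predictor that JointBoost can output after $T$ rounds.

Let $B(k,s)$ be the least $B$ such that every separable subset of $\{\pm1\}^s\times\mathcal Y$ is classified correctly by a predictor with integer entries in $[-B,B]$.

Finally, we recall ShareBoost. It uses features in $[-1,1]$, and a bias has to be supplied by a constant feature. Its objective $L(W)$ is the average over the examples of

$$\ln\sum_c\exp\big(\mathbf 1[c\ne y]+f_c(x)-f_y(x)\big).$$

Column $j$ of the gradient is

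$$\nabla_jL=\mathbb E\big[x_j(\rho(x,y)-e_y)\big],\qquad \rho_c(x,y)\propto e^{\mathbf 1[c\neq y]+f_c(x)},\quad \sum_c\rho_c=1. \tag{2}$$

Starting from $W=0$, each round selects a feature maximizing $\|\nabla_jL\|_1$ and then minimizes $L$ over all selected columns. When this minimum is not attained, we assume that it is approximated to sufficiently high accuracy.

Write $\|W\|_{\infty,1}=\sum_j\max_y|W_{y,j}|$. Theorem 2 of [13] states that for every $W^\star$ and $\epsilon>0$, after $\lceil4\|W^\star\|_{\infty,1}^2/\epsilon\rceil$ rounds we have $L(W)\le L(W^\star)+\epsilon$.

### 1.2 Related Work

The comparison of the two forms of sharing in [13] consists of the containment mentioned above and of experiments. Predictors of the form (1) also arise in boosting with output codes [7] and in factorized AdaBoost.MH with $\pm1$ vote vectors [9]. Zou and Xu [15] recently showed that, under a weak learning condition, the latter matches the convergence guarantee of AdaBoost.MH up to a constant. Such bounds are stated in terms of the edge. We know of no earlier lower bound on hard sharing in terms of the sparsity of a soft predictor.

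For two classes, the size of the weights is well understood. Muroga, Toda and Takasu [11] gave the upper bound in $B(2,s)=s^{(1/2+o(1))s}$. Håstad [8] proved the lower bound when $s$ is a power of two, and Alon and Vũ [1] proved it for all $s$. We use the following theorem of [1]. If $\chi(n)$ is the largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix with $\pm1$ entries, then

$$\chi(n)=n^{(1/2+o(1))n}. \tag{3}$$

Our upper bound on $B(k,s)$ is the classical determinant argument, applied after Kesler's reduction to two classes [4]. The new part is the lower bound, where $k-1$ factors of the form (3) multiply on a single set of features. Doubly exponential weights are known for polynomial threshold functions of large degree [12], which have exponentially many monomials as features.

The closest multiclass result is due to Diakonikolas, Iakovidis and Ma [3]. They show that approximating a multiclass decision list on Gaussian inputs forces the rows of $W$ to grow geometrically. Their construction uses at least as many real features as classes. It gives a $k^{\Omega(\log k)}$ lower bound for the perceptron at error $1/k$, and an exponential one at exponentially small error. Our first target is also a decision list with geometrically growing rows. Here, however, the growth is forced by $O(\log k)$ binary features, in all but a constant number of columns, and at constant error.

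Mukherjee, Rudin and Schapire [10] bound the number of rounds of AdaBoost from below by the norm of a good solution. No such implication holds in general for a fully corrective method, which can produce large weights in one round.

Two further ideas are borrowed. Our random tests are in the spirit of self-testing [2], and use repeated powers of two as weights, as in [6]. Our final counting step is the pigeonhole argument familiar from Siegel's lemma and from sets with distinct subset sums [5].

## 2 The Tangent Construction

Consider first two numerical attributes $P,Q$ and the parabola $Q=P^2/N$. Class $y\ge1$ is attached to the tangent at $P=yN$. A point gets the largest label $y$ whose tangent passes above it, and gets label 0 if there is none.

Near its point of tangency, tangent $y$ separates class $y$ from class 0. Examples there determine $f_y-f_0$ approximately, up to a positive scale $\lambda_y$. Now follow the tangent to $P=0$ and take a point just below it. This point lies far below all the earlier tangents, and yet class $y$ must win. Hence $\lambda_y\gg\lambda_c$ for *every* $c<y$. Since all pairs of classes are compared directly, giving up on some classes does not release the others.

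A predictor on binary features need not treat the digits of $P$ and $Q$ as digits. We therefore encode the attributes redundantly and add examples that force it to do so.

### 2.1 Features and labels

Assume $s\ge100\log(ks)$. Let $n=\lfloor(s-7)/8\rfloor$, and let $N$ be the largest power of two with $k^2N\le2^n$. The features are $z_0,\dots,z_6$, together with $p_{r,i}$ and $q_{r,i}$ for $1\le r\le4$ and $0\le i<n$. Any remaining features are fixed to 1. We call $i$ the *level* of a feature. Put

$$P=\sum_{r,i}2^ip_{r,i},\qquad Q=\sum_{r,i}2^iq_{r,i},\qquad u_y(x)=2yP-Q-y^2N+\sum_{j=0}^6z_j .$$

Thus each attribute is a sum of four *registers*, indexed by $r$. A register can hold any odd integer of absolute value below $2^n$.

The label of $x$ is the largest $y\in\{1,\dots,K\}$ with $u_y(x)>0$, or 0 if there is none. Every $u_y(x)$ is odd, and hence non-zero. So the scores $f_0=0$ and $f_y=\Lambda^yu_y$ are correct everywhere once $\Lambda>\max_{y,x}|u_y(x)|$.

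### 2.2 The distribution

Given $p$ and $q$, the *standard pair* consists of the two points $x^\pm$ with $z=(\pm1,1,-1,1,-1,1,-1)$. The *base point* of class $y$ is $(P,Q)=(yN,y^2N)$. Each class $y\ge1$ has ten tests.

The first four tests are random standard pairs at the base point. We describe how $p$ is filled. The block $q$ is filled in the same way, with its own target value and independent signs. All signs $\sigma_i$ are uniform and independent.

- **Equality tests** ($r=2,3,4$). Set $p_{1,i}=\sigma_i$ and $p_{r,i}=-\sigma_i$ for all $i$. The other two registers hold $1$ and $P-1$.
- **Doubling test.** Set $p_{1,i+1}=\sigma_i$ and $p_{2,i}=p_{3,i}=-\sigma_i$ for $i\le n-2$. Set $p_{1,0}=p_{2,n-1}=1$ and $p_{3,n-1}=-1$. These three registers sum to 1, and the fourth holds $P-1$.

The other six tests are deterministic. Here an attribute with value $v$ is encoded by setting register 1 to all $+1$, register 2 to all $-1$, and the last two registers to $1$ and $v-1$.

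- **Shift test.** This is the standard pair at $(P,Q)=((y-\frac14)N,\,(y^2-\frac y2)N)$.
- **Vote tests** ($j=1,2,3$). Take the standard pair at the base point, and modify $x^\pm$ by setting $z_0=\mp1$ and $z_{2j-1}=z_{2j}=\pm1$.
- **Override test.** The point $x^-$ has $(P,Q)=(yN,\,y^2N+8)$ and $z=(1,\dots,1)$. The point $x^+$ is obtained from it by negating $q_{1,3}$ and all of $z$.
- **Probe.** This is a single point $x^{(y)}$, the member $x^+$ of the standard pair at $(P,Q)=(0,-y^2N)$.

In each of the nine pairs, $u_y(x^\pm)=\pm1$ and $u_c(x^\pm)\le1-N/2<0$ for $c\ne y$. So $x^+$ has label $y$ and $x^-$ has label 0. On the probe, $u_c(x^{(y)})=N(y^2-c^2)+1$, so its label is $y$.

The distribution $\mathcal D$ draws, uniformly at each step, a class $y\ge1$, one of its ten tests, the signs, and a point of the test. It is the uniform distribution on a finite multiset, so it can also be viewed as a training set.

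## 3 The Chain Construction

Our second construction does not tolerate errors, but it attains the optimal exponent for the weights. Each class multiplies an input weight by $\chi(n)$ and passes the result to the next class. In this section $n$ is a free parameter.

Take an invertible $\pm1$ matrix $A$ attaining $\chi(n)$, with rows $a_1,\dots,a_n$. After permuting its columns and negating some of its rows, the first row $\omega$ of $A^{-1}$ is non-negative and contains the entry $\chi(n)$. Then

$$\sum_i\omega_ia_i=e_1,\qquad H:=\sum_i\omega_i\ge\chi(n).$$

An example consists of a *payload* and an *address*. The payload has $n+1$ binary coordinates, numbered $0,\dots,n$. Write $\bar y=y\bmod2$. For odd $y$, let $a_{y,i}=(-1,a_i)$. For even $y$, let $a_{y,i}$ be the same vector with coordinates 0 and 1 exchanged. In both cases,

$$\sum_i\omega_ia_{y,i}=e_{\bar y}-He_{\overline{y-1}}. \tag{4}$$

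The address is a number $t\in\{1,\dots,2K\}$, given by the binary digits of $t,t^2,\dots,t^6$. This takes $21\lceil\log2k\rceil$ features. Every polynomial in $t$ of degree at most 6 is an affine function of them.

For each $y=1,\dots,K$, the data set contains the following pairs of examples.

- **Growth pairs** ($i=1,\dots,n$), at address $2y$. The payload $a_{y,i}$ has label $y$, and the payload $-a_{y,i}$ has label 0.
- **A link pair**, at address $2y-1$. The all-ones payload has label $y$. The same payload with coordinate $\overline{y-1}$ negated has label $y-1$.

## 4 Analysis

We now state the results. All proofs are in the appendix. The first theorem answers our main question.

**Theorem 1.** *Let $k\ge2$ and $s\ge100\log(ks)$. The distribution $\mathcal D$ on $\{\pm1\}^s\times\mathcal Y$ is separable, and every hard predictor with error at most $\epsilon$ on $\mathcal D$ has*

$$T\ \ge\ (1-40\epsilon)\,(k-1)\,(s-16\log k-62)$$

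*rounds. Conversely, for every separable distribution and every $\epsilon\in[0,1)$, some hard predictor with at most $(k-1-\lfloor\epsilon k\rfloor)s$ rounds has error at most $\epsilon$.*

The lower bound concerns representation, so it holds however the subsets and weights are chosen. It also covers intermediate forms of sharing. A column with $D$ distinct values is a constant plus $D-1$ hard columns, so allowing such columns divides the bound by at most $D-1$.

On the same distribution, even moderately accurate predictors have very large norm.

**Corollary 1.** *In the setting of Theorem 1, suppose that a predictor has loss $L\le1/120$ on $\mathcal D$, or that it has integer entries and error at most $1/80$. Then $\|W\|_{\infty,1}\ge2^{(k-1)s/32}$.*

For exact classification we can identify the constant in the exponent.

**Theorem 2.** *Let $k\ge2$ and $n=s-1-21\lceil\log2k\rceil\ge1$. Then*

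$$\chi(n)^{k-1}\ \le\ B(k,s)\ \le\ (2s+3)^{(k-1)(s+1)/2}.$$

*In particular, $B(k,s)=s^{(1/2+o(1))(k-1)s}$ as $s\to\infty$ with $\log k=o(s)$. On the data set giving the lower bound, every real predictor with margin one also has an entry of $W$ of absolute value at least $\chi(n)^{k-1}$.*

This yields a guarantee for ShareBoost that does not mention norms. Suppose that $s$ binary features of the pool, together with a constant feature, separate the training set. Multiplying a correct integer predictor by $1+\ln(2k/\epsilon)$ brings its loss below $\epsilon/2$. By the theorem of [13] quoted in Section 1.1, ShareBoost therefore reaches loss $\epsilon$, and hence training error at most $\epsilon$, within

$$\Big\lceil\tfrac8\epsilon\,(s+1)^2B(k,s)^2\big(1+\ln\tfrac{2k}\epsilon\big)^2\Big\rceil \tag{5}$$

rounds, whatever the size of the pool. The next theorem shows that the logarithm of (5) has the right order.

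**Theorem 3.** *Let $k\ge3$, $s\ge100\log(ks)$ and $n=s-4-21\lceil\log2k\rceil$. There is a training set with features in $\{-1,0,1\}$ that has the following two properties.*

1. *It is classified correctly by a matrix supported on $s$ features, all of them $\pm1$-valued.*
2. *For every $T\le\chi(n)^{k-2}/(4k)$, the training error of ShareBoost after $T$ rounds is at least $c_0/\log^2k$, where $c_0>0$ is an absolute constant.*

By (3) and (5), the worst-case number of rounds needed to get below this error is $s^{\Theta(ks)}$.

## 5 Logarithmically Many Features: An Illustration

Feature sharing is most attractive when $s=\Theta(\log k)$. Take the smallest $s$ with $s\ge100\log(ks)$. For data that is separable with $s$ binary features, our results give the following worst-case values.

| Quantity | Worst case |
|---|---|
| Soft columns for zero error | $O(\log k)$ |
| Hard rounds for error $1/80$ | $\Theta(k\log k)$ |
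| Bits in the largest integer weight, for error $1/80$ | $\Omega(k\log k)$ |
| Bits in the largest integer weight, for zero error | $\Theta(k\log k\log\log k)$ |
| ShareBoost rounds in an arbitrary pool, for error below $c_0/\log^2k$ | $2^{\Theta(k\log k\log\log k)}$ |

On $\mathcal D$, with a constant feature added, the pool has only $s+1$ features. ShareBoost therefore has no errors after $O(\log k)$ rounds, while JointBoost needs $\Omega(k\log k)$ rounds to reach error $1/80$.

Large weights are unavoidable in such a separation. If $W$ has integer entries in $[-B,B]$, then adding $B$ to all entries and expanding in binary gives an equivalent hard predictor with $s\lceil\log(2B+1)\rceil$ rounds. So the advantage of soft sharing is in the number of rounds, and it is paid for in precision.

The last row of the table is consistent with the formal guarantees of [13]. It shows that their dependence on the norm cannot be replaced by a moderate dependence on sparsity. The training set and the pool in Theorem 3 are very large, and the theorem makes no claim about typical data.

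## A Proofs

### A.1 Proof of Theorem 1 and Corollary 1

We use the notation of Section 2 and set $M=\lfloor N/(1024k^2s)\rfloor$. The assumption on $s$ implies $s\ge700$. Since $n\ge(s-14)/8$ and $N>2^{n-1}/k^2$,

$$\log\frac N{1024k^2s}\ \ge\ \frac s8-13-4\log(ks)\ \ge\ \frac s{16}+1 .$$

Hence $M\ge2^{s/16}$, and in particular $N\ge1024k^2s$. All attribute values used in the tests are even and have absolute value at most $K^2N+8\le2^n-2$. So the required register values exist.

Fix a predictor. A test *passes* if the predictor is correct on all its points. Call a class $y\ge1$ *good* if its six deterministic tests pass and each of its four random tests passes with probability greater than $1/2$.

Conditioned on drawing the tests of a class that is not good, the error is at least $\frac1{10}\cdot\frac12\cdot\frac12$. So if the total error is at most $\epsilon$, the set $G$ of good classes satisfies

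$$|G|\ge(1-40\epsilon)K. \tag{6}$$

We first show that for a good class, $g_y=f_y-f_0$ is close to a multiple of $u_y$.

**Lemma 1.** *Let $y$ be good, and let $\tau_y$ be the coefficient of $z_0$ in $g_y$. There is a number $\lambda_y>\tau_y/8>0$ with the following properties.*

*(a) For each feature of level $i\ge6$, its coefficient in $g_y$ has absolute value between $\frac12\,2^i\lambda_y$ and $2k\,2^i\lambda_y$.*

*(b) For every $c\in\{1,\dots,K\}$, we have $|g_y(x^{(c)})-\lambda_yN(c^2-y^2)|\le256ks\lambda_y$.*

**Proof.** We drop the subscript $y$ and write $w(\cdot)$ for the coefficient of a feature in $g$. Let $\bar g(p,q)$ be the average of $g$ over the standard pair, so that $g(x^\pm)=\bar g\pm\tau$. A passing pair has $g(x^+)>0>g(x^-)$. For a standard pair this says $|\bar g|<\tau$. In particular, $\tau>0$.

Consider a random test and one of its signs. More than half of the outcomes pass, so there are two passing outcomes that differ only in that sign. Their values of $\bar g$ differ by less than $2\tau$. The equality and doubling tests therefore give

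$$|w(p_{1,i})-w(p_{r,i})|<\tau,\qquad |w(p_{1,i+1})-w(p_{2,i})-w(p_{3,i})|<\tau .$$

Hence $|w(p_{1,i+1})-2w(p_{1,i})|<3\tau$. The same bounds hold for $q$.

Define $\mu=w(p_{1,n-1})/2^{n-1}$ and $\lambda=-w(q_{1,n-1})/2^{n-1}$. The deviations $d_i=|w(p_{1,i})-\mu2^i|$ satisfy $d_{n-1}=0$ and $d_i\le(d_{i+1}+3\tau)/2$, so $d_i\le3\tau$. Arguing likewise for $q$, we get

$$|w(p_{r,i})-\mu2^i|\le4\tau,\qquad|w(q_{r,i})+\lambda2^i|\le4\tau, \tag{7}$$

with $3\tau$ in place of $4\tau$ when $r=1$.

Next we use $g(x^+)>g(x^-)$ in the vote and override tests. The vote tests give $w(z_{2j-1})+w(z_{2j})>\tau$ for $j=1,2,3$. The override test then gives

$$-w(q_{1,3})>\sum_{j=0}^6w(z_j)>4\tau .$$

The left side is at most $8\lambda+3\tau$. Hence $\tau<8\lambda$.

Summing (7) over the $8n$ features gives

$$\big|\bar g(p,q)-\lambda(2yP-Q-y^2N)-\varphi(P)\big|\le256n\lambda \tag{8}$$

for all $p,q$, where $\varphi$ is an affine function with slope $\mu-2y\lambda$. Note that $256n\lambda+\tau\le32s\lambda$.

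The expression $2yP-Q-y^2N$ vanishes at the base point and at the point of the shift test. There is a passing standard pair at each of them. So $|\varphi|\le32s\lambda$ at $P=yN$ and at $P=(y-\frac14)N$. It follows that

$$|\mu-2y\lambda|\le256s\lambda/N\le\lambda,\qquad|\varphi(0)|\le(32+256y)s\lambda .$$

Thus $\lambda\le\mu\le(2k-1)\lambda$. For $i\ge6$, the error in (7) is at most $32\lambda\le\frac122^i\lambda$. This proves (a).

Finally, $g(x^{(c)})=\bar g+\tau$, where $\bar g$ is evaluated at $(P,Q)=(0,-c^2N)$. By (8), this is within $(64+256y)s\lambda\le256ks\lambda$ of $\lambda N(c^2-y^2)$. This proves (b). ∎

The probes now separate the scales of any two good classes.

**Lemma 2.** *Let $j$ be a feature of level at least 6, and put $v_y=W_{y,j}-W_{0,j}$. Then $v_y\neq0$ for all $y\in G$, and $|v_y|\ge M|v_c|$ for all $c<y$ in $G$.*

**Proof.** The predictor is correct on $x^{(y)}$, and $y^2-c^2\ge3$. Applying Lemma 1(b) to both classes,

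$$256ks\lambda_y\ \ge\ g_y(x^{(y)})\ >\ g_c(x^{(y)})\ \ge\ (3N-256ks)\lambda_c\ \ge\ N\lambda_c .$$

Hence $\lambda_y\ge4kM\lambda_c$. Both claims now follow from Lemma 1(a). ∎

Numbers that grow this quickly cannot all be subset sums of a much shorter list.

**Lemma 3.** *Let $v_1,\dots,v_m$ be non-zero reals with $m<k$ and $|v_{i+1}|\ge M|v_i|$. If each $v_i$ is a subset sum of the reals $\alpha_1,\dots,\alpha_{T'}$, then $T'\ge m\log M/\log(kM)$.*

**Proof.** Consider the sums $\sum_in_iv_i$ with $n_i\in\{0,\dots,M-1\}$. If two coefficient vectors last differ at index $i$, their sums differ by at least $|v_i|-(M-1)\sum_{l<i}|v_l|>0$. So there are $M^m$ distinct sums. Each is a combination of the $\alpha_t$ with integer coefficients in $[0,kM)$. Hence $M^m\le(kM)^{T'}$. ∎

**Proof of Theorem 1.** Separability was shown in Section 2.1. Consider a hard predictor (1). Whenever $0\in C_t$, replace $C_t$ by its complement and $\alpha_t$ by $-\alpha_t$. This leaves all score differences unchanged. Now each $W_{y,j}-W_{0,j}$ is a subset sum of the weights of the rounds that use feature $j$.

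By Lemmas 2 and 3, every feature of level at least 6 is used in at least

$$|G|\frac{\log M}{\log(kM)}\ \ge\ |G|\Big(1-\frac{16\log k}s\Big)$$

rounds. There are $8(n-6)\ge s-62$ such features, and each round uses one feature. Hence $T\ge|G|(s-62-16\log k)$, and (6) gives the lower bound.

For the converse, start from a correct predictor. Discard the $\lfloor\epsilon k\rfloor$ least likely classes, whose total probability is at most $\epsilon$. Subtract one remaining row of $W$ from all remaining rows. Give the discarded classes zero rows and sufficiently negative biases. At most $(k-1-\lfloor\epsilon k\rfloor)s$ entries are non-zero, and each takes one round. ∎

**Proof of Corollary 1.** An example on which the predictor lacks margin one has loss at least $\ln2$. An integer predictor has margin one wherever it is correct. So under either hypothesis, margin one fails with probability at most $1/80$.

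Redefine passing to require margin one. Lemmas 1 and 2 still apply, $|G|\ge K/2$, and now $\tau_y\ge1$ for all $y\in G$. Take a feature of level $n-1$. For the first good class, Lemma 1(a) gives $|v_y|\ge2^{n-5}\ge2M$. For the last good class, Lemma 2 then gives $|v_y|\ge2M^{|G|}$. So some entry of $W$ has absolute value at least $M^{K/2}\ge2^{Ks/32}$. ∎

### A.2 Proof of Theorem 2

We use the notation of Section 3. Exactly two labels occur at each address, and a label $y\ge1$ occurs only at addresses among $2y-1,2y,2y+1$.

We may give class $y\ge1$ an *offset* $\phi_y(t)$ that takes any prescribed values at these three numbers and is as negative as we wish at all other addresses. To do so, interpolate by a quadratic and subtract a large multiple of

$$(t-2y+1)^2(t-2y)^2(t-2y-1)^2 .$$

The result has degree at most 6, so it is affine in the address features.

**Lemma 4.** *The chain data set is separable.*

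**Proof.** Give class 0 the score 0, with $w_0=0$ and $\phi_0=0$. Give class $y\ge1$ the score $\langle w_y,\xi\rangle+\phi_y(t)$, where $\xi$ is the payload.

Define $w_y$ recursively. Its coordinate $\overline{y-1}$ exceeds that of $w_{y-1}$ by 1. Its other $n$ coordinates solve $\langle w_y,a_{y,i}\rangle=1$ for all $i$, which is possible because $A$ is invertible.

With $\phi_y(2y)=0$, classes $y$ and 0 are correctly ordered on the growth pairs. On the link pair, $\langle w_y-w_{y-1},\xi\rangle$ is larger by 2 on the example labelled $y$ than on the other. A suitable value of $\phi_y(2y-1)-\phi_{y-1}(2y-1)$ therefore orders these two classes correctly on both examples. When $y\ge2$, raise both offsets by a common amount so that the two classes also beat class 0. Make all remaining offsets sufficiently negative. ∎

For a pair $\theta=((x,y),(x',y'))$ with $y>y'$, define

$$\Gamma_\theta=\tfrac12(e_y-e_{y'})(x-x')^\top .$$

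Its address columns vanish. Also let $F_y=(e_y-e_0)e_{\bar y}^\top$, where $e_{\bar y}$ refers to a payload coordinate. Note that $F_0=0$.

**Lemma 5.** *There are a rational probability distribution $\pi$ on the pairs and a number $R\ge2\chi(n)^K$ such that $\mathbb E_\pi\Gamma_\theta=F_K/R$.*

**Proof.** The growth pair $(y,i)$ has $\Gamma=(e_y-e_0)a_{y,i}^\top$. The link pair of $y$ has $\Gamma=(e_y-e_{y-1})e_{\overline{y-1}}^\top$. Give these pairs the weights $\omega_i$ and $H$, respectively. By (4), the weighted sum of their matrices is

$$F_y-H(e_y-e_0)e_{\overline{y-1}}^\top+H(e_y-e_{y-1})e_{\overline{y-1}}^\top\ =\ F_y-HF_{y-1}.$$

Multiply by $H^{K-y}$ and sum over $y$. The sum telescopes to $F_K$. The weights are rational and non-negative, and their total is $R=2\sum_{y=1}^KH^{K-y+1}\ge2H^K$. Dividing by $R$ gives $\pi$. ∎

**Proof of Theorem 2.** The chain data set has $s$ features and is separable by Lemma 4. A predictor with margin one, and in particular a correct integer predictor, has $\langle W,\Gamma_\theta\rangle\ge1$ for every pair. By Lemma 5,

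$$W_{K,\bar K}-W_{0,\bar K}=\langle W,F_K\rangle\ge R\ge2\chi(n)^K .$$

This proves the lower bound.

For the upper bound, take any separable set and normalize $f_0=0$. The margin-one conditions form a feasible linear system in $K(s+1)$ unknowns. Each inequality has right-hand side 1 and at most $2s+2$ non-zero coefficients, all equal to $\pm1$.

The system has a basic solution, in which some unknowns are determined by a non-singular square subsystem of equalities and the others are zero. Multiply this solution by the absolute value of the determinant of the subsystem. By Cramer's rule, the result is an integer solution. Its non-zero entries are, up to sign, determinants of order at most $K(s+1)$ whose rows have norm at most $\sqrt{2s+3}$. Hadamard's inequality gives the bound. The asymptotic statement follows from (3). ∎

### A.3 Proof of Theorem 3

By Lemma 5, the payload has almost no gradient once the addresses have been learned. We add examples that make ShareBoost learn the addresses first, and features that it then prefers to the payload.

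In this proof, let $K=k-2$. Use the chain construction on the classes $0,\dots,K$, with $21\lceil\log2k\rceil$ address features, and call the remaining class $*$. Add two binary features $d_1,d_2$ and a constant feature. Together with the payload and the address, this makes $s$ features.

The address features and $d_1,d_2$ are the *control bits*. There are $\nu=21\lceil\log2k\rceil+2$ of them. The *control features* are the control bits and the constant. Put

$$U=\Big\lfloor\frac{\chi(n)^K}{2K}\Big\rfloor,\qquad\eta=\frac1{20\nu(\nu+1)} .$$

Every $T$ in the statement satisfies $2T\le U$, so we may assume $U\ge1$. Add $U$ further features, called *decoys*. The training set has two parts, and their rational weights are realized by repeating examples.

- The **main part**, of weight $\eta$, consists of $U$ equally weighted copies of the chain data set, with $d_1=d_2=-1$. Within a copy the pairs are weighted by $\pi$, and the two members of a pair have equal weight. Decoy $j$ vanishes outside copy $j$. Inside copy $j$, it is $+1$ on the member of each pair with the larger label and $-1$ on the other.
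- The **guard part**, of weight $1-\eta$, is uniform over $\nu+1$ patterns of the control bits. The all-ones pattern has label $*$, and its $\nu$ neighbors in the cube have label 0. Each pattern appears equally often with the payloads $(1,\dots,1)$ and $(-1,\dots,-1)$. All decoys vanish on this part.

Let $\zeta$ be the sum of the control bits minus $(\nu-1)$. It equals 1 on the all-ones pattern and is at most $-1$ on every other example. The quantity $d_1+d_2+2$ vanishes on the main part and is at least 2 on the guard part.

We can therefore *extend* any predictor for the main part. Add $\Lambda(d_1+d_2+2)$ to the score of class 0, and give class $*$ the score $\Lambda^2\zeta$. As $\Lambda\to\infty$, the margins on the guard part tend to infinity. On the main part, the old scores are unchanged and the score of $*$ tends to $-\infty$. Extending the predictor of Lemma 4 proves the first assertion of the theorem.

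We now follow the run of ShareBoost.

**Lemma 6.** *If the selected features form a proper subset of the control features, then ShareBoost next selects a control feature.*

**Proof.** We first check that the current predictor is incorrect on some guard pattern. If a control bit is missing, then the all-ones pattern and one of its neighbors receive the same scores. If the constant is missing, then $f_*-f_0$ is a linear form in the control bits. The neighbors sum to $\nu-2$ times the all-ones pattern, so this form cannot be negative on all the neighbors and positive on the all-ones pattern.

On an incorrectly classified pattern, $\rho_y\le1/2$. Let $V$ be the matrix that gives the score $\zeta$ to class $*$, the score 0 to class 0, and the score $-1$ to all other classes. It is supported on the control features, has margin one on the guard part, and satisfies $\|V\|_{\infty,1}\le2\nu$. Writing $L_0$ for the average loss on the guard part, (2) gives

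$$-\langle\nabla L_0,V\rangle\ \ge\ \mathbb E_{\rm guard}[1-\rho_y]\ \ge\ \frac1{2(\nu+1)} .$$

So some control feature has $\|\nabla_jL_0\|_1\ge1/(4\nu(\nu+1))=5\eta$.

For decoys, $\nabla_jL_0=0$. The same holds for payload features, because the scores do not depend on the payload and its sign is symmetric. The main part contributes a vector of $\ell_1$ norm at most $2\eta$ to any column of $\nabla L$. Hence some control column has norm at least $5\eta(1-\eta)-2\eta>2\eta$, while every other kind of column has norm at most $2\eta$. ∎

**Lemma 7.** *If the selected features are all the control features together with a proper subset $J$ of the decoys, then ShareBoost next selects a decoy outside $J$.*

**Proof.** Consider a pair with labels $y>y'$ in a copy outside $J$. Its two members receive the same scores. With $\delta=f_y-f_{y'}$, the sum of their losses is at least

$$\ln(1+e^{1-\delta})+\ln(1+e^{1+\delta})\ \ge\ 2\ln(1+e).$$

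The sum approaches $2\ln(1+e)$ exactly when $\delta\to0$ and $f_c-f_y\to-\infty$ for all other classes $c$.

This limit can be approached on all such pairs while the loss on all remaining examples tends to zero. Indeed, give class $y$ the weight $\Lambda'y$ on each selected decoy. Choose offsets that tie the two labels at each address and put all other chain classes at least $\Lambda'^2$ below them. Extend this predictor with a sufficiently large $\Lambda$, and let $\Lambda'\to\infty$.

Consequently, along *every* minimizing sequence, each of these terms of the loss tends to its own infimum. So $\rho-e_y\to0$ on the guard part and on the copies in $J$. On any other example, $\rho-e_y\to\kappa(e_{\tilde y}-e_y)$, where $\tilde y$ is the label of its partner and $\kappa=e/(1+e)$.

By (2), each copy outside $J$ contributes $-\frac{\kappa\eta}U\,\mathbb E_\pi\Gamma_\theta$ to the limit of the gradient, where $\Gamma_\theta$ now includes the decoy columns. The columns of the limit are as follows.

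- Control columns and selected decoy columns vanish.
- By Lemma 5, every payload column has $\ell_1$ norm at most $2\kappa\eta/R\le\kappa\eta/\chi(n)^K$.
- An unselected decoy has the column $-\frac{\kappa\eta}U\,\mathbb E_\pi[e_y-e_{y'}]$. Every pair has $y-y'\ge1$. Taking the inner product with the vector $(c/K)_{0\le c\le K}$ shows that this column has $\ell_1$ norm at least $\kappa\eta/(UK)\ge2\kappa\eta/\chi(n)^K$.

The comparison is strict and holds in the limit along every minimizing sequence. It therefore holds at every sufficiently accurate solution of the corrective step. ∎

**Proof of Theorem 3.** By Lemmas 6 and 7, after $T\le U/2$ rounds ShareBoost has selected no payload feature and at most half of the decoys. In each copy whose decoy has not been selected, the two members of every pair receive the same scores, so at least one of them is misclassified. The training error is therefore at least

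$$\frac\eta4=\frac1{80\nu(\nu+1)} .$$

Since $\nu=O(\log k)$, this is at least $c_0/\log^2k$ for an absolute constant $c_0>0$. ∎
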